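# The Price of Reusing a Sketch: Uniform Bounds Are Necessary Even for One Fixed Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Deb, Li, Shrivastava and Banerjee (2025) use uniform bounds on sketched bilinear forms to justify training with a single, reused sketching matrix. They prove convergence up to an error floor for Polyak–Łojasiewicz (PL) losses whose Hessians are dominated by a fixed matrix. We determine when this floor can be removed. All gradients of such losses lie in one quadratic cone, and a sketch whose kernel misses the cone gives linear convergence on the whole class. Our main result is a converse for a loss chosen *before* the sketch is drawn. Under mild nondegeneracy conditions, for every sketch distribution there is one smooth loss on which gradient descent stalls for nearly every sketch whose kernel meets the interior of the cone. For Gaussian sketches this gives a sharp threshold, which is an explicit function of the spectrum. Convex losses have a different sharp threshold, up to a factor of two smaller. Compared with resampling, reuse can cost a number of rows proportional to the condition number.

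## 1 Introduction

Sketching reduces communication in distributed learning. Clients send $Rg$ in place of a gradient $g\in\mathbb R^p$, where $R\in\mathbb R^{b\times p}$ is random, and the update is recovered with $R^\top$. Standard analyses draw a new matrix in each round (Song et al., 2023; Shrivastava et al., 2024). If one matrix is kept, the method with one local step is
$$\theta_{t+1}=\theta_t-P\nabla L(\theta_t),\qquad P=\eta R^\top R,\qquad\theta_0=0.\tag{1}$$
The gradients now depend on $R$, so bounds for a fixed vector no longer apply.

Deb et al. (2025, Theorem 4.1 and Remark 4.1) handle this dependence by controlling $g^\top R^\top Rh$ uniformly over pairs of sets. They assume the PL condition with constant $\mu$ and a bound $-H\preceq\nabla^2L\preceq H$, where $\operatorname{tr}H=O(\|H\|)$. With polylogarithmic $b$, they obtain linear convergence down to a floor of order $G^2/\mu$, where $G$ bounds the gradients.

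Two questions remain. Can the floor be removed? And is a uniform bound really needed? The loss is fixed before $R$ is drawn and the algorithm follows just one trajectory, so a weaker property of $R$ might suffice. This paper answers both.

1. **Necessity of Uniform Bounds.** For any sketch distribution, a loss fixed in advance can do essentially as much harm as a loss chosen after seeing the sketch (Theorem 3.1). This is the main result.
2. **Gaussian Sketches.** Convergence to the minimum has a sharp threshold at
$$d^*=\inf_{0\le t<\lambda_1/(\lambda_1-\mu)}\ \sum_{i=1}^p\frac{\lambda_i}{(1-t)\lambda_i+t\mu},\tag{2}$$
where $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues of $H$. The transition has width $O(\sqrt{d^*})$ (Theorem 4.1).
3. **Convex Losses.** A fixed convex loss has a sharp threshold $d_{\rm cvx}\in[d^*/2,d^*]$. Below a constant multiple of it, a floor of order $G^2/\mu$ is unavoidable for every method confined to the row space of $R$ (Theorem 4.2).
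4. **Distributed Learning.** Above $d^*$, reuse contributes no floor, even with several local steps (Proposition 4.3).

Earlier work is discussed in Appendix A.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $x^\pm=\max(\pm x,0)$. The matrix $H\succ0$ has eigenvectors $e_i$, which we use as coordinates. Put $\kappa=\operatorname{tr}H/\lambda_1$ and assume $0<\mu<\lambda_1$. The letter $C$ denotes absolute constants. The Gaussian width is $w(S)=\mathbb E\sup_{g\in S}v^\top g$ with $v\sim N(0,I)$.

**Definition 2.1 (Loss class).** The class $\mathcal F$ consists of the $C^1$ functions $L:\mathbb R^p\to\mathbb R$ with minimum value $0$ such that, for all $x,y$,
$$\|\nabla L(x)-\nabla L(y)\|_{H^{-1}}\le\|x-y\|_H,\qquad|\nabla L(x)|^2\ge2\mu L(x).$$
For $C^2$ losses the first condition is $-H\preceq\nabla^2L\preceq H$. We say that $P$ *stalls* on $L$ if $\inf_tL(\theta_t)>0$ in (1).

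We always use a stable step size, $0<\eta\le1/\|RHR^\top\|$. Thus $0\preceq P\preceq H^{-1}$.

**Definition 2.2 (Gradient cone).** Let $Q=I-\mu H^{-1}$, with eigenvalues $q_i=1-\mu/\lambda_i$. Set
$$\mathcal C=\{g\ne0:g^\top Qg\ge0\},\qquad\mathcal C_+=\{g:g^\top Qg>0\},\qquad\sigma(P)=\min_{g\in\mathcal C}\frac{g^\top Pg}{|g|^2}.$$

Note that $\sigma(P)>0$ exactly when $\ker P$ misses $\mathcal C$.

**Lemma 2.1 (A uniform bound suffices).** *Let $L\in\mathcal F$ and $g=\nabla L(\theta)$. Then $g\in\mathcal C\cup\{0\}$, and for every vector $\Delta$,*
$$L\big(\theta-P(g+\Delta)\big)\le L(\theta)-\tfrac12g^\top Pg+\tfrac12\|\Delta\|_{H^{-1}}^2.\tag{3}$$
*In particular, $L(\theta_t)$ is nonincreasing and $L(\theta_T)\le(1-\mu\sigma(P))^TL(0)$.*

*Proof.* Smoothness gives $L(\theta+v)\le L(\theta)+g^\top v+\frac12\|v\|_H^2$. Taking $v=-H^{-1}g$ yields $\|g\|_{H^{-1}}^2\le2L(\theta)\le|g|^2/\mu$. Taking $v=-P(g+\Delta)$ and using $PHP\preceq P\preceq H^{-1}$ yields (3). Finally, $g^\top Pg\ge2\mu\sigma(P)L(\theta)$. ∎

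We also use Gordon's inequalities, combined with Gaussian concentration.

**Theorem 2.2 (Gordon, 1985, 1988).** *Let $X\in\mathbb R^{b\times p}$ be standard Gaussian, let $S$ be a closed set of unit vectors, and let $u>0$. Each of the following holds with probability at least $1-e^{-u^2/2}$:*
$$\min_{g\in S}|Xg|\ge\sqrt{b-1}-w(S)-u,\qquad\|XH^{1/2}\|\le\sqrt{\lambda_1}\,(\sqrt b+\sqrt\kappa+u).$$

## 3 Main Result

**Assumption 1.** We have $\lambda_2>\mu$. The random matrix $P$ satisfies $0\preceq P\preceq H^{-1}$ and $\operatorname{rank}P\ge2$ almost surely.

Nothing else is assumed about the law of $P$. It may come from a Gaussian, sparse or Hadamard sketch, and it may be tailored to $H$ and $\mu$.

> **Theorem 3.1 (One Loss Defeats Nearly All Bad Sketches).** *Under Assumption 1, for every $\delta>0$ there is a deterministic $C^\infty$ loss $L\in\mathcal F$ with*
> $$\mathbb P(P\text{ stalls on }L)\ge\mathbb P(\ker P\cap\mathcal C_+\ne\emptyset)-\delta.$$
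> *Consequently,*
> $$\mathbb P(\ker P\cap\mathcal C_+\ne\emptyset)\le\sup_{L\in\mathcal F}\mathbb P(P\text{ stalls on }L)\le\mathbb P(\ker P\cap\mathcal C\ne\emptyset).$$

**Remark 3.1.** The content lies in the order of the quantifiers. Given $P$, a suitable $n\in\ker P\cap\mathcal C$ gives the loss $\frac12(1+n^\top\theta)^2$, on which (1) never moves. But a Gaussian sketch almost surely succeeds on any fixed loss of this form. The theorem says that, apart from kernels that only touch the boundary of the cone, the supremum over $\mathcal F$ can be moved outside the probability.

**Remark 3.2.** The hard loss is $h^2/2$ for a scalar predictor $h$. The gradients of $h$ lie in $\{\|n\|_{H^{-1}}<1\}$, a set of Gaussian width at most $\sqrt{\operatorname{tr}H}$. Small predictor-gradient width, as used by Deb et al., therefore does not prevent stalling. The range of $P$ almost surely contains a global minimizer of this loss, so the failure comes from the dynamics.

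The level at which the iteration stalls is not quantified and may be extremely small. Theorem 4.2 gives large floors.

### 3.1 Proof of Main Result

The proof has three steps. The two lemmas are proved in Appendix B.

**1. Reducing to a hypersurface.** Define the open sets
$$\Omega=\{n:\|n\|_{H^{-1}}^2<1<|n|^2/\mu\},\qquad\mathcal O=\{(n,B):n\in\Omega,\ -H\prec nn^\top+B\prec H\},$$
where $B$ is symmetric. Then $\Omega\times\{0\}\subset\mathcal O$. We measure gradients in the Hilbert norm
$$|n|_*^2=\tfrac12\big(|n|^2/\mu+\|n\|_{H^{-1}}^2\big).$$
The set $\Sigma=\{n\in\mathcal C_+:|n|_*=1\}$ is contained in $\Omega$.

Call $h\in C^\infty(\mathbb R^p)$ *admissible* if $h(0)=1$, $h$ agrees with an affine function outside a compact set, and $(\nabla h,h\nabla^2h)\in\mathcal O$ everywhere. Then $L=h^2/2$ belongs to $\mathcal F$, since $\nabla L=h\nabla h$ and $\nabla^2L=\nabla h\nabla h^\top+h\nabla^2h$.

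We say that $P$ *lands at $z$ with normal $m$* if $\theta_t\to z$, $h(z)=0$ and $\nabla h(z)=m$.

Let $n\in\Sigma$ and let $\mathcal S$ be a Borel set of matrices. Call $(n,\mathcal S)$ *reachable* if for every $\delta>0$ there is an admissible $h$ such that, with probability at least $1-\delta$, one of the following holds:

- $P$ stalls;
- $P\notin\mathcal S$, and $P$ lands with normal within $\delta$ of $\pm n$.

The choice $h(\theta)=1+n^\top\theta$ shows that $(n,\emptyset)$ is reachable.

**2. Steering the normal.** Call $n,\xi\in\Sigma$ *linked* if they span a two-dimensional plane on which $Q$ is positive definite and $P$ is almost surely injective.

**Lemma 3.2 (Steering).** *If $(n,\mathcal S)$ is reachable and $n,\xi$ are linked, then $(\xi,\mathcal S)$ is reachable.*

The proof adds ripples to the zero set of $h$ at successively finer scales. The normal seen by a trajectory then performs a random walk on a circle, which we stop near $\pm\xi$.

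**3. Trapping.** When the normal is close to $\ker P$, a shallow well can hold the trajectory.

**Lemma 3.3 (Trapping).** *Let $0\preceq P_0\preceq H^{-1}$ be nonzero, with kernel meeting $\mathcal C_+$. There are an open neighborhood $\mathcal N$ of $P_0$ among matrices of the same rank and a nonempty relatively open set $\mathcal W\subset\Sigma$ with the following property. If $n\in\mathcal W$, $Pn\ne0$ almost surely, and $(n,\mathcal S)$ is reachable, then $(n,\mathcal S\cup\mathcal N)$ is reachable.*

**Combining the steps.** For each rank, countably many neighborhoods from Lemma 3.3 cover the matrices whose kernel meets $\mathcal C_+$. Hence finitely many, $\mathcal N_1,\dots,\mathcal N_k$, cover this event up to probability $\delta/2$. Let $\mathcal W_1,\dots,\mathcal W_k$ be the associated open sets.

Any two points of $\Sigma$ are joined by a finite chain in which consecutive points span a plane where $Q$ is positive definite. Indeed, $Q$ is positive definite on $\operatorname{span}(e_1,e_2)$. For each $n\in\Sigma$, that plane contains some $\xi\in\Sigma$ with $\xi^\top Qn=0$, and then $Q$ is positive definite on $\operatorname{span}(n,\xi)$.

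Take such a chain, with at least two points, that visits every $\mathcal W_i$. These properties persist under small perturbations. For a fixed $P$ of rank at least two, the vectors $Pn,P\xi$ are linearly independent for Lebesgue-almost every $(n,\xi)$. By Fubini's theorem, we can perturb and renormalize the chain so that consecutive points are linked.

Now follow the chain using Lemma 3.2, and apply Lemma 3.3 in each $\mathcal W_i$. At the end, $(n,\bigcup_i\mathcal N_i)$ is reachable for some $n$. This proves the first claim. The upper bound follows from Lemma 2.1. ∎

## 4 Applications

In this section $R$ has i.i.d. $N(0,1/b)$ entries and $\eta=1/\|RHR^\top\|$. Put
$$s(d,u)=\frac{\big((\sqrt{b-1}-\sqrt d-u)^+\big)^2}{\lambda_1(\sqrt b+\sqrt\kappa+u)^2}.$$
Theorems 4.1 and 4.2 are proved in Appendix C.

### 4.1 Gaussian Sketches

**Theorem 4.1.** *Let $d^*$ be given by (2).*

*(a) With probability at least $1-2e^{-u^2/2}$ we have $\sigma(P)\ge s(d^*,u)$. On this event, all $L\in\mathcal F$ and all $T$ satisfy*
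$$L(\theta_T)\le\big(1-\mu s(d^*,u)\big)^TL(0).$$

*(b) If $\lambda_2>\mu$ and $2\le b<d^*$, there is a fixed $C^\infty$ loss in $\mathcal F$ on which $P$ stalls with probability at least $1-C\sqrt{d^*}/(d^*-b)$.*

### 4.2 Convex Losses

Let $a_i=q_i^-/q_1$, and define
$$d_{\rm cvx}=\sum_i\frac1{1+a_i}=\#\{i:\lambda_i\ge\mu\}+\sum_{\lambda_i<\mu}\frac{\lambda_i(\lambda_1-\mu)}{\mu(\lambda_1-\lambda_i)}.$$

**Theorem 4.2.** *(a) For each convex $L\in\mathcal F$, with probability at least $1-2e^{-u^2/2}$, all $T$ satisfy*
$$L(\theta_T)\le\big(1-\mu s(d_{\rm cvx},u)\big)^TL(0).$$

*(b) Let $0<\varepsilon<1$ and $d'=(1-\varepsilon)d_{\rm cvx}$. There is a convex $L\in\mathcal F$ such that, for each $b<d'$, with probability at least $1-C\sqrt{d'}/(d'-b)$,*
$$\inf_{\theta\in\operatorname{range}(R^\top)}L(\theta)\ge\varepsilon^2L(0)>0.$$
*For $\varepsilon=1/2$, the infimum is also at least $G^2/(32\mu)$, where $G=\sup\{|\nabla L(\theta)|:L(\theta)\le L(0)\}$.*

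Like the squared hinge loss, the loss in (b) has a Lipschitz gradient but is not $C^2$.

**Remark 4.1 (Comparing the thresholds).** With $d_{\rm eff}=\sum_i\min(1,\lambda_i/\mu)$,
$$(1-\mu/\lambda_1)\,d_{\rm eff}\le d_{\rm cvx}\le d^*\le2d_{\rm cvx}\le2d_{\rm eff}.\tag{4}$$
The outer inequalities hold termwise. For the inner ones, the summands in (2) are $(1-tq_i)^{-1}$. Each is at least $(1+a_i)^{-1}$, and at $t=1/(2q_1)$ each is at most twice that.

The factor two is sharp. Take $k$ eigenvalues equal to $\lambda_1$, and choose the others so that $a_i=(p-k)/k$. As $p\to\infty$, we get $d_{\rm cvx}\to2k$ and $d^*\to4k$. For large $k$ and $b=3k$, each fixed convex loss is minimized with high probability, while one fixed smooth loss stalls with high probability. So Theorem 3.1 is false for the convex subclass.

### 4.3 Sketching-based Distributed Learning

Let $L\in\mathcal F$ be an average of client losses that satisfy the smoothness condition of Definition 2.1. In round $t$, each client starts at $\theta_t$ and takes $K$ gradient steps of size $\eta_{\rm loc}$. The server rate is chosen so that $\theta_{t+1}=\theta_t-P\bar g_t$, where $\bar g_t$ is the average of all local gradients in the round.

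**Proposition 4.3.** *If the local gradients have norm at most $G$ and $\sigma=\sigma(P)>0$, then*
$$L(\theta_T)\le(1-\mu\sigma)^TL(0)+\frac{\lambda_1\eta_{\rm loc}^2(K-1)^2G^2}{2\mu\sigma}.$$

*Proof.* Each gradient is evaluated within distance $\eta_{\rm loc}(K-1)G$ of $\theta_t$. Hence $\|\bar g_t-\nabla L(\theta_t)\|_{H^{-1}}\le\sqrt{\lambda_1}\,\eta_{\rm loc}(K-1)G$. Apply (3) and sum the geometric series. ∎

**Remark 4.2 (The price of reuse).** The remaining term is client drift, and it vanishes for $K=1$ or as $\eta_{\rm loc}\to0$. Suppose $\lambda_1\ge2\mu$, so that $\kappa\le d_{\rm eff}\le2d^*$. Then $b\ge C(d^*+u^2)$ gives $s(d^*,u)\ge1/(C\lambda_1)$, which is the rate of uncompressed gradient descent.

If half of $\operatorname{tr}H$ comes from eigenvalues below $\mu$, then (4) shows that both thresholds have order $\kappa\lambda_1/\mu$. In contrast, a single fresh Gaussian row per round suffices for linear convergence in expectation. For $b=1$ we have $\mathbb E\|R^\top Rg\|_H^2\le(\kappa+2)\lambda_1|g|^2$, so the step $\eta=1/((\kappa+2)\lambda_1)$ contracts $\mathbb EL$ by $1-\mu\eta$.

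## 5 Conclusion

Under the PL and dominated-Hessian assumptions, a reused sketch reliably reaches the minimum only if it satisfies a uniform bound on the gradient cone. For Gaussian sketches, the floor of Deb et al. can be removed above $d^*$ rows and cannot be removed below that number, up to $O(\sqrt{d^*})$. Our lower bounds concern this class of losses rather than a particular network architecture. It remains open how large the stall can be when $d_{\rm cvx}<b<d^*$, and whether momentum or noise can avoid it.

## References

- D. Amelunxen, M. Lotz, M. McCoy, J. Tropp (2014). Living on the edge. *Information and Inference* 3.
- J. Batson, D. Spielman, N. Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.
- E. Cohen, U. Stemmer (2026). No escape from the quadratic barrier: adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008.
- R. Deb, Q. Li, M. Shrivastava, A. Banerjee (2025). Beyond Johnson-Lindenstrauss: uniform bounds for sketched bilinear forms. arXiv:2509.21847.
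- M. Dereziński, F. Liang, Z. Liao, M. Mahoney (2020). Precise expressions for random projections. arXiv:2006.10653.
- E. Epperly, R. Webber (2026). Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.
- Y. Gordon (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.
- Y. Gordon (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*.
- N. Halko, P.-G. Martinsson, J. Tropp (2011). Finding structure with randomness. *SIAM Review* 53.
- M. Hardt, D. Woodruff (2013). How robust are linear sketches to adaptive inputs? *STOC*.
- B. Larsen, S. Fort, N. Becker, S. Ganguli (2022). How many degrees of freedom do we need to train deep networks. *ICLR*.
- D. LeJeune, P. Patil, H. Javadi, R. Baraniuk, R. Tibshirani (2024). Asymptotics of the sketched pseudoinverse. *SIAM J. Math. Data Sci.*
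- C. Li, H. Farkhoor, R. Liu, J. Yosinski (2018). Measuring the intrinsic dimension of objective landscapes. *ICLR*.
- R. Livni (2024). Making progress based on false discoveries. *ITCS*.
- L. Melas-Kyriazi, F. Wang (2021). Intrinsic gradient compression for federated learning. arXiv:2112.02656.
- J. Nash (1954). $C^1$ isometric imbeddings. *Ann. of Math.* 60.
- R. T. Rockafellar (1970). *Convex Analysis*. Princeton.
- M. Shrivastava, B. Isik, Q. Li, S. Koyejo, A. Banerjee (2024). Sketching for distributed deep learning: a sharper analysis. *NeurIPS*.
- Z. Song, Y. Wang, Z. Yu, L. Zhang (2023). Sketching for first order method. *ICML*.

## Appendix A: Related Works

**Fixed random subspaces.** Li et al. (2018) observed a threshold dimension for training in a random subspace. Larsen et al. (2022) explain it through Gordon's theorem, by asking whether the subspace meets a given sublevel set. Melas-Kyriazi and Wang (2021) analyze (1) for convex losses, assuming that a random subspace contains a good point. The obstruction in Theorem 3.1 is different, since the subspace does contain a minimizer. To our knowledge, no earlier result shows that a uniform guarantee is necessary for a fixed loss.

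**Adaptivity.** Linear sketches fail against adversaries who observe their outputs (Hardt and Woodruff, 2013; Cohen and Stemmer, 2026). Livni (2024) relates gradient descent to adaptive data analysis. Here the adversary's role is played by one fixed function with prescribed smoothness and PL constants. Adding oscillations at rapidly decreasing scales, subject to an open constraint, is an idea of Nash (1954).

**Random kernels and cones.** Amelunxen et al. (2014) prove sharp transitions for convex cones, and we use their statistical dimension. The condition $\ker R\cap\mathcal C=\emptyset$ says that the Nyström approximation of $H$ has spectral error below $\mu$. Such approximations are well studied (Halko et al., 2011; Dereziński et al., 2020; Epperly and Webber, 2026), and (2) is a spectral-edge formula of a familiar kind (see LeJeune et al., 2024). Lemma C.1 is a tool, proved here in the dimension-free form we need. Its resolvent potential is in the spirit of Batson et al. (2012).

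## Appendix B: Detailed Proof of Main Result

For admissible $h$, the iteration is $x'=x-h(x)P\nabla h(x)$. The mean value theorem gives
$$h(x')=h(x)\big(1-\nabla h(\bar x)^\top P\nabla h(x)\big)\tag{5}$$
for some $\bar x\in[x,x']$. Since $|m^\top Pm'|<1$ for $m,m'\in\Omega$, the function $h$ stays positive along a trajectory. It is nonincreasing there by Lemma 2.1.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, is supported in $(-2,2)$, and is nonincreasing on $[0,\infty)$.

We will modify $h$ at a scale $r\to0$, using a random shift $\omega$. Several claims hold for each fixed $P$ once $r<r_0(P)$, where $r_0(P)>0$ does not depend on $\omega$. After *discarding* an event of arbitrarily small probability, one value of $r$ serves all retained $P$. The notation $o(1)$ refers to $r\to0$. Constants in $O(\cdot)$ never depend on $h$, $r$ or $\varepsilon$.

### B.1 Locating the landing point

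**Lemma B.1.** *For $0<\gamma<1$ there are $C_\gamma,\varepsilon_\gamma>0$, depending only on $\gamma,H,\mu$, with the following property. Let $h$ be admissible, let $m\in\Omega$ satisfy $m^\top Pm\ge\gamma$, and let $0<h(x)\le s$. Suppose $|\nabla h-m|\le\varepsilon\le\varepsilon_\gamma$ on the ball of radius $C_\gamma s$ about $x$. Then the trajectory from $x$ stays in this ball and converges to a zero $z$ of $h$ with*
$$\Big|z-x+h(x)\frac{Pm}{m^\top Pm}\Big|\le C_\gamma\varepsilon s.$$

*Proof.* The step from $x_t$ has length $O(h(x_t))$. Inside the ball, (5) gives
$$h(x_{t+1})=\big(1-m^\top Pm+O(\varepsilon)\big)h(x_t)\le(1-\gamma/2)h(x_t).$$
By induction, the total length is $O(s/\gamma)$ and $S=\sum_th(x_t)\le2s/\gamma$. Summing the increments gives $h(x)=(m^\top Pm+O(\varepsilon))S$ and $z-x=-(Pm+O(\varepsilon))S$. Eliminate $S$. ∎

### B.2 Proof of Lemma 3.2

Let $\Pi=\operatorname{span}(n,\xi)$. The circle $\Gamma=\Pi\cap\Sigma$ is a compact subset of $\Omega$. Fix $0<\delta<1$. Choose $\gamma>0$ such that $\min_{m\in\Gamma}m^\top Pm\ge2\gamma$ with probability at least $1-\delta$, and discard the other matrices.

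Constants may depend on $H,\mu,\Pi,\gamma$. Take $\varepsilon\le\delta$ sufficiently small in terms of these and $\delta$. Define
$$u(m)=\langle m,\xi\rangle_*/|m|_*.$$
Call a retained $P$ *active* if it lands with a normal $m$ such that $|u(m)|\le1-\delta$.

**One round.** Suppose every retained $P$ stalls or lands with normal within $\rho$ of $\Gamma$, where $0<\rho\le\varepsilon/2$. After discarding an event of arbitrarily small probability, we construct admissible functions $h_\omega$, $\omega\in[0,2\pi)$, such that:

1. every retained inactive $P$ keeps its trajectory;
2. every active $P$ lands with normal within $2\rho$ of $\Gamma$;
3. for every active $P$, the value of $u$ at its normal increases by at least $\varepsilon\delta/5$ for at least one third of the shifts $\omega$.

*Construction.* Let $Z$ be the compact set of zeros $z$ of $h$ with
$$|z|\le M,\qquad\operatorname{dist}(\nabla h(z),\Gamma)\le\rho,\qquad|u(\nabla h(z))|\le1-\delta.$$
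Choose a smooth, compactly supported function $a:\mathbb R^p\to[0,1]$ that equals $1$ near $Z$, with $\operatorname{dist}(\nabla h,\Gamma)\le\varepsilon$ on its support. No retained inactive matrix lands in $Z$. Take $M$ large and the support close to $Z$. After discarding, active matrices land in $Z$ and inactive ones do not land in $\operatorname{supp}a$.

Put $\varphi(x)=\xi^\top x/r+\omega$ and $\alpha=a\,\chi(h/r)$, and set
$$h_\omega=\big(h+\varepsilon r\alpha\sin\varphi\big)\Big(1-\alpha+\frac{\alpha}{|\nabla h+\varepsilon\xi\cos\varphi|_*}\Big).\tag{6}$$
The first factor adds a ripple, and the second renormalizes the gradient.

*Admissibility.* Off $\operatorname{supp}\alpha$ we have $h_\omega=h$. On it, $|h|\le2r$ and the denominator in (6) is $1+O(\varepsilon)$. For small $r$ and $j\le2$, the $j$-th derivatives of $\alpha$, $\sin\varphi$ and $\cos\varphi$ are $O(r^{-j})$. The derivatives of $\nabla h$ are bounded independently of $r$. Hence the second factor minus $1$ has $j$-th derivatives $O(\varepsilon r^{-j})$, and the product rule gives
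$$\nabla^j(h_\omega-h)=O(\varepsilon r^{1-j}),\qquad j=0,1,2.\tag{7}$$
On $\operatorname{supp}\alpha$, the pair $(\nabla h_\omega,h_\omega\nabla^2h_\omega)$ is therefore within $O(\varepsilon)$ of the compact set $\Gamma\times\{0\}\subset\mathcal O$. So $h_\omega$ is admissible.

*Property 1.* For small $r$, a stalled trajectory stays in $\{h>2r\}$. A trajectory landing outside $\operatorname{supp}a$ has only finitely many iterates in $\operatorname{supp}a$, and these also have $h>2r$ for small $r$.

*Properties 2 and 3.* Suppose an active $P$ lands at $z$ with normal $m$. Then $m^\top Pm\ge\gamma$. Let $x$ be the first iterate with $h(x)\le2r$. The old and new trajectories agree up to $x$, and $x\to z$ as $r\to0$.

Apply Lemma B.1 from $x$ to both $h$ and $h_\omega$. By (7), the new trajectory lands at a point
$$z'=z+O(\varepsilon r).$$
Thus $\alpha=1$ near $z'$, and the first factor of (6) vanishes at $z'$. The new normal is $m'/|m'|_*$, where
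$$m'=\nabla h(z')+\varepsilon\xi\cos\varphi(z')=m+\varepsilon\xi\cos\varphi(z')+o(1).$$
We have $\operatorname{dist}(m',\Pi)\le\rho+o(1)$ and $|m'|_*\ge1-2\varepsilon$. A unit vector at distance $s$ from $\Pi$ is within $\sqrt2s$ of $\Gamma$. This proves property 2.

The point $z$ does not depend on $\omega$, so $\cos\varphi(z)\ge1/2$ for one third of the shifts. For these, $\cos\varphi(z')\ge1/3$, because $\varphi(z')=\varphi(z)+O(\varepsilon)$. Property 3 now follows from $1-u(m)^2\ge\delta$ and
$$u(m+t\xi)=u(m)+t\,\frac{1-u(m)^2}{|m|_*}+O(t^2).$$

**Iterating.** For a retained $P$ that lands with normal $m$, let
$$\Phi=9^{5(1+u(m))/(\varepsilon\delta)}\in[1,\Phi_{\max}],\qquad\Phi_{\max}=9^{10/(\varepsilon\delta)}.$$
Put $\Phi=0$ for all other matrices. Averaged over $\omega$, a round at least triples $\Phi$ on active matrices and preserves it on the other retained ones.

So some $\omega$ increases $\mathbb E\Phi$ by at least $2\mathbb P(\text{active})$, less an arbitrarily small amount due to discarding. While $\mathbb P(\text{active})>\delta$, the increase is at least $\delta$. Hence $\mathbb P(\text{active})\le\delta$ after at most $J=\lceil\Phi_{\max}/\delta\rceil$ rounds.

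The number $J$ does not depend on the initial $h$. Start from a witness for $(n,\mathcal S)$ with tolerance $2^{-J-1}\varepsilon$, so that $\rho\le\varepsilon/2$ throughout. At the end, outside an event of probability $4\delta$, every $P$ stalls or lands with normal within $\sqrt{2\delta}+\delta$ of $\pm\xi$. Retained matrices in $\mathcal S$ still stall, by property 1. Since $\delta$ was arbitrary, $(\xi,\mathcal S)$ is reachable. ∎

### B.3 Proof of Lemma 3.3

**A model well.** Pick $n_0\in\Sigma\cap\ker P_0$. Let $A=c_A(P_0^\dagger+\Pi_0)$, where $P_0^\dagger$ is the pseudoinverse and $\Pi_0$ is the orthogonal projection onto $\ker P_0$. Choose $c_A$ so large that $|m^\top y|\le1/10$ whenever $m\in\Omega$ and $\|y\|_A\le3$. Note that $P_0Ay=c_Ay$ on the range of $P_0$.

Constants may now depend on $H,\mu,P_0,n_0$. Fix a sufficiently small $\varepsilon$. Choose $n_1\in\Sigma$ with $|n_1-n_0|_*\le\varepsilon^2$ and $v=P_0n_1\ne0$. Define
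$$f(y)=1+n_1^\top y-\varepsilon\chi(\|y\|_A).$$
Run $y\mapsto y-f(y)P_0\nabla f(y)$ from $y_0=\tau_0v$, where $1+\tau_0n_1^\top v\in[3,6]$.

At $y=\tau v$ with $0<\tau\le\tau_0$, we have $1/2\le f\le6$ and $P_0\nabla f=cv$ for some $c\ge1$. So the trajectory stays on this line, and $\tau$ drops by at least $1/2$ per step while it is positive. Each step has $A$-length $O(\varepsilon)\le1/2$. Thus some iterate has $\|y\|_A\le1/2$ within a number of steps that is bounded uniformly in $\tau_0$.

Fix a ball $\mathcal B$ containing a unit neighborhood of these finite trajectories and of $\{\|y\|_A\le3\}$. The model map is Lipschitz on $\mathcal B$. Hence there is $\delta_1\in(0,\varepsilon^2)$ such that:

(∗) If $P_0$, $y_0$ and $f$ are perturbed by at most $\delta_1$, the last in $C^1(\mathcal B)$, then some iterate has $\|y\|_A\le1$.

Let $\mathcal N$ consist of the matrices of the same rank as $P_0$ with $\|P-P_0\|<\delta_1$ and $\operatorname{dist}(n_0,\ker P)<\varepsilon^2$. It is relatively open, since kernels vary continuously at fixed rank. Let $\mathcal W=\{n\in\Sigma:|n-n_1|_*<\delta_2\}$, where $\delta_2<\delta_1$ is sufficiently small in terms of $\delta_1$ and $\mathcal B$.

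**Planting wells.** Let $n$ be as in the lemma, and fix $\delta>0$. Choose $\gamma>0$ such that $n^\top Pn\ge2\gamma$ with probability at least $1-\delta$, and discard the other matrices. Start from a witness $h$ for $(n,\mathcal S)$, and discard its exceptional event. If its tolerance is small enough, every retained landing normal $m$ satisfies $m^\top Pm\ge\gamma$, lies within $\delta$ of $\pm n$, and lies within $\delta_2$ of $\pm n_1$, each with a fixed margin.

Fix a large spacing $\ell$, depending on the model and $\gamma$ but not on $h$. For $\omega$ uniform in $[0,\ell]^p$, set
$$h_\omega(x)=h(x)-\varepsilon r\sum_c\chi\big(\|x-c\|_A/r\big).$$
The sum is over the points $c\in r(\ell\mathbb Z^p+\omega)$ with $|c|\le1/r$, $h(c)\in[r/2,2r]$, and $\nabla h(c)$ within $\varepsilon$ of $\pm n_0$.

The *wells* $\{\|x-c\|_A\le2r\}$ are disjoint. On each of them, $r/4\le h_\omega\le h\le3r$. For small $r$, the pair $(\nabla h_\omega,h_\omega\nabla^2h_\omega)$ is within $O(\varepsilon)$ of $(\pm n_0,0)$ there. So $h_\omega$ is admissible. Stalled trajectories are unchanged for small $r$.

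**Every landing trajectory stalls or nearly keeps its normal.** Suppose a retained $P$ lands at $z$ with normal $m$ under $h$. If its trajectory meets no well, nothing changes. Otherwise, the first well it meets is within $O_\gamma(r)$ of $z$, by Lemma B.1.

Each time the trajectory steps out of this well, it is within $O(r)$ of the well and has $0<h=h_\omega\le3r$. Until it next meets a well, it follows the dynamics of $h$, and so moves only $O_\gamma(r)$ by Lemma B.1. For large $\ell$, it never meets a second well.

If it visits the first well infinitely often, it stalls. Otherwise it lands outside the wells, within $O_\gamma(r)$ of $z$, with normal $m+o(1)$.

**Matrices in $\mathcal N$ stall with probability bounded below.** Suppose also that $P\in\mathcal N$. We may assume that $m$ is near $n_1$, since the other sign follows by replacing $y$ with $-y$.

The normal $m$ is within $O(\varepsilon^2)$ of $\ker P$. By (5), the ratios $h(\theta_{t+1})/h(\theta_t)$ tend to $1-m^\top Pm>1/2$. So for small $r$, the last iterate $x$ of the old trajectory with $h(x)>3r$ has $h(x)\le6r$. It belongs to the new trajectory for every $\omega$.

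Define $\tau_0$ by $1+\tau_0n_1^\top v=h(x)/r$. With probability
$$c_0=\operatorname{vol}\{|y|\le\delta_2\}/\ell^p,$$
some lattice point $c$ lies within $\delta_2r$ of $x-r\tau_0v$. In that case Taylor's theorem gives, in $C^1(\mathcal B)$,
$$h(c+ry)/r=1+\tau_0(n_1-m)^\top v+m^\top y+O(\delta_2)+o(1).$$
Thus $c$ is the center of a well. For large $\ell$, no other well meets $c+r\mathcal B$, and $h_\omega(c+ry)/r$ is within $\delta_1$ of $f$ in $C^1(\mathcal B)$. The iteration is invariant under this rescaling. By (∗), some iterate has $\|y\|_A\le1$.

The trajectory cannot then escape. On $\{\|y\|_A\le3\}$, the gradient $\nabla h$ is within $O(\varepsilon^2)$ of $\ker P$, so steps in $y$ have $A$-length $O(\varepsilon)<1$. To leave the well, the trajectory would have to visit $\{2\le\|y\|_A\le3\}$.

All displacements lie in the range of $P$, so $h$ would change by only $O(\varepsilon^2r)$ between these two iterates. The well term would rise from $-\varepsilon r$ to $0$. Then $h_\omega$ would increase, which is impossible. Hence $P$ stalls.

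**Iterating.** By averaging, some $\omega$ stalls at least a fraction $c_0$ of the retained, not yet stalled mass in $\mathcal N$. The constant $c_0$ does not depend on $h$. Repeat $J$ times, where $(1-c_0)^J\le\delta$. In each round, the discarded probability and the change in the normals can be made arbitrarily small. So the margins persist, and $(n,\mathcal S\cup\mathcal N)$ is reachable. ∎

## Appendix C: Proofs for the Applications

### C.1 Random kernels and quadratic cones

For a symmetric operator $A$ on a Euclidean space $F$, define
$$D(A)=\inf\{\operatorname{tr}(I-tA)^{-1}:t\ge0,\ I-tA\succ0\}.$$
Then $d^*=D(Q)$. The function $D$ is monotone in $A$, and $D(A)=0$ if $A\prec0$.

Let $A'$ be the compression of $A$ to a subspace $F'$. If $X:F\to F$ has range in $F'$ and $\operatorname{tr}X^\top AX\ge0$, then
$$D(A')\ge2\operatorname{tr}X-\|X\|_{\rm F}^2.\tag{8}$$
Indeed, for every feasible $t$, the right side is at most $2\operatorname{tr}X-\operatorname{tr}X^\top(I-tA')X\le\operatorname{tr}(I-tA')^{-1}$.

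**Lemma C.1.** *Let $A\in\mathbb R^{p\times p}$ be symmetric and $b<d=D(A)$. With probability at least $1-C\sqrt d/(d-b)$, some nonzero $g\in\ker R$ has $g^\top Ag\ge0$.*

*Proof.* **One row.** Let $A$ act on a space $F$, and suppose $D=D(A)$ exceeds a large constant. Let $v$ be standard Gaussian in $F$, and let $A'$ be the compression to $v^\perp$. We claim that, outside an event of probability $C/D^2$,
$$D(A')\ge D-1-Y-Z,\tag{9}$$
where $\mathbb EY=0$, $\mathbb EY^2\le2$, $Z\ge0$ and $\mathbb EZ\le C/\sqrt D$.

If $A$ is semidefinite, then $D$ equals $\dim F$ or $\dim\ker A$, and it drops by at most one. So let $A$ be indefinite.

If $\operatorname{tr}A\ge0$, then $D=\dim F$. In that case, enlarge the negative part of $A$ until the trace is just negative. This does not increase $D(A')$. It lowers $D$ arbitrarily little, by (8) with $F'=F$ and $X$ the identity slightly shrunk on the negative part.

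We may therefore assume $\operatorname{tr}A<0$, so the infimum is attained at an interior point $t>0$. Write $B=(I-tA)^{-1}=\operatorname{diag}(\beta_i)$ and $\zeta_i=\beta_i-1\ge-1$. Stationarity gives
$$\sum\beta_i=\sum\beta_i^2=D,\qquad\sum\beta_i\zeta_i=0,\qquad\beta_i,|\zeta_i|\le\sqrt D.$$
Let $V=\sum\beta_i(\zeta_i^+)^2$. Then $0<V\le D^{3/2}$ and $\zeta_i^+\le\sqrt V$. Also $\sum\beta_i|\zeta_i|=2\sum\beta_i\zeta_i^+\le2\sqrt{DV}$.

Write $\langle\cdot\rangle$ for the average with weights $\pi_i=\beta_iv_i^2/v^\top Bv$. Let $M$ be the maximum of $1$ and the ratios of $\sum\beta_i|\zeta_i|v_i^2$ and $\sum\beta_i(\zeta_i^+)^2v_i^2$ to their means. Minkowski's inequality gives $\mathbb EM^8\le C$. By the Markov and Hanson–Wright inequalities, outside an event of probability $C/D^2$ we have $M\le D^{1/4}/32$ and $v^\top Bv\ge D/2$. Then
$$\langle|\zeta|\rangle\le4M\sqrt{V/D},\qquad\langle(\zeta^+)^2\rangle\le2MV/D.$$

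Let $B'=B-Bvv^\top B/v^\top Bv$. Its range lies in $v^\perp$, and it satisfies $B'B^{-1}B'=B'$ and $B'_{ii}=\beta_i(1-\pi_i)$. Since $tA=I-B^{-1}$,
$$\psi_i:=t(B'AB')_{ii}=(B'^2-B')_{ii}=\beta_i\zeta_i+\beta_i\pi_i\big(\langle\zeta\rangle-2\zeta_i\big).$$
Consequently,
$$\Big|\sum\psi_i\Big|=\big|\langle\zeta\rangle^2-\langle\zeta\rangle-2\langle\zeta^2\rangle\big|\le3\langle|\zeta|\rangle+2\langle(\zeta^+)^2\rangle\le16M\sqrt V\,D^{-1/4},$$
$$\sum\zeta_i^+\psi_i=V+\langle\zeta\rangle\langle\beta\zeta^+\rangle-2\langle\beta(\zeta^+)^2\rangle\ge V\big(1-20M^2/\sqrt D\big)\ge V/2.$$

Put $\alpha=-\sum\psi_i\big/\sum\zeta_i^+\psi_i$. Then $|\alpha|\sqrt V\le32MD^{-1/4}\le1$, so $c_i=(1+\alpha\zeta_i^+)^{1/2}$ is real. For $X=B'\operatorname{diag}(c_i)$ we have $t\operatorname{tr}X^\top AX=\sum c_i^2\psi_i=0$. By (8) and $|1-c_i|\le|\alpha|\zeta_i^+$,
$$D(A')\ge\operatorname{tr}B'-\sum(1-c_i)^2B'_{ii}\ge D-1-\langle\zeta\rangle-CM^2/\sqrt D.$$

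Finally, $Y=\sum\beta_i\zeta_iv_i^2/D$ has mean zero and variance at most $2$. On the event above, $|\langle\zeta\rangle-Y|\le2|Y|\,|v^\top Bv-D|/D$. The right side has expectation at most $4/\sqrt D$. This proves (9).

**All rows.** Let $D_j$ be the value of $D$ for the compression to the kernel of the first $j$ rows. Put $s=d-b$. We may assume that $s/\sqrt d$, and hence $s$, exceeds a large constant.

Stop at the first $j\le b$ with $D_j<d-j-s/2$. Before stopping, $D_j\ge(d-j)/2\ge s/2$, so (9) applies conditionally on the earlier rows. The exceptional events have total probability $O(1/s)$. The stopped sum of the $Z$ terms has expectation $O(\sqrt d)$. The stopped martingale formed by the $Y$ terms has second moment at most $2d$.

By Markov's inequality, we stop with probability $O(\sqrt d/s)$. Otherwise $D_b>0$, and $A$ is not negative definite on $\ker R$. ∎

### C.2 Proof of Theorem 4.1

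(a) For feasible $t$, a unit vector $g\in\mathcal C$ satisfies $g^\top(I-tQ)g\le1$. Hence $v^\top g\le|(I-tQ)^{-1/2}v|$. So the unit vectors of $\mathcal C$ have Gaussian width at most $\sqrt{d^*}$. Apply Theorem 2.2 and Lemma 2.1.

(b) Apply Lemma C.1 to $I-\mu'H^{-1}$ with $\mu'>\mu$. The resulting vector lies in $\mathcal C_+$. The quantity $d^*$ is continuous in $\mu<\lambda_1$, since the infimum can be restricted to $1-tq_1\ge1/p$. Letting $\mu'\downarrow\mu$ gives
$$\mathbb P(\ker R\cap\mathcal C_+\ne\emptyset)\ge1-C\sqrt{d^*}/(d^*-b).$$
Apply Theorem 3.1 and absorb $\delta$ into $C$. ∎

### C.3 Proof of Theorem 4.2

(a) The closure of the range of $\nabla L$ equals the closure of the domain of the convex conjugate (Rockafellar, 1970, Section 23), so it is convex. The gradients therefore generate a closed convex cone $\mathcal K\subset\mathcal C\cup\{0\}$. We may assume $\mathcal K\ne\{0\}$.

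Let $\pi$ be the projection of $v\sim N(0,I)$ onto $\mathcal K$. Put $d=\mathbb E|\pi|^2$ and $x_i=\mathbb Ev_i\pi_i$. Then $d=\sum x_i$, and the unit vectors of $\mathcal K$ have width at most $\sqrt d$. By Theorem 2.2 and (3), it suffices to prove $d\le d_{\rm cvx}$.

Let $\mathcal I=\{i:q_i<0\}$ and $\bar\pi=\mathbb E[\pi\mid v_i,\ i\in\mathcal I]$. By convexity $\bar\pi\in\mathcal K$, so $\bar\pi^\top Q\bar\pi\ge0$. This implies
$$|\bar\pi|^2\ge\sum_{i\in\mathcal I}(1+a_i)\bar\pi_i^2.$$
Cauchy–Schwarz gives $x_i^2\le\mathbb E\bar\pi_i^2$ for $i\in\mathcal I$, and $x_i^2\le\mathbb E(\pi_i-\bar\pi_i)^2$ for $i\notin\mathcal I$. Since $a_i=0$ off $\mathcal I$,
$$d=\mathbb E|\bar\pi|^2+\mathbb E|\pi-\bar\pi|^2\ge\sum_i(1+a_i)x_i^2\ge d^2/d_{\rm cvx}.$$

(b) Obtain $H'\preceq H$ by replacing $\lambda_1$ with $\Lambda=\min(\lambda_1,\mu/\varepsilon)$. Define
$$\mathcal K=\Big\{g:g_1\ge0,\ \sum_{i\ge2}(a_i+\varepsilon)g_i^2\le(1-\varepsilon)g_1^2\Big\},$$
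$$L(\theta)=\max_{g\in\mathcal K}\Big\{g^\top(\theta+e_1)-\tfrac12\|g\|_{H'^{-1}}^2\Big\}.$$
Every $g\in\mathcal K$ satisfies $g_1^2\ge\varepsilon|g|^2$. Since $1-\mu/\Lambda\ge(1-\varepsilon)q_1$, it also satisfies
$$|g|^2-\mu\|g\|_{H'^{-1}}^2\ge q_1\Big((1-\varepsilon)g_1^2-\sum_{i\ge2}a_ig_i^2\Big)\ge0.$$

The function $L$ is a translate of the conjugate of a function that is 1-strongly convex in $\|\cdot\|_{H'^{-1}}$. So it is convex and satisfies the smoothness condition for $H'$, and hence for $H$. Its gradient is the maximizer $g\in\mathcal K$. Optimizing along the ray through this maximizer gives
$$L=\tfrac12\|\nabla L\|_{H'^{-1}}^2\le|\nabla L|^2/(2\mu).$$
Also $L(-e_1)=0$ and $L(0)=\Lambda/2$. Thus $L\in\mathcal F$.

The cone $\mathcal K\cup-\mathcal K$ equals $\{g:g^\top Ag\ge0\}$, where $A=\operatorname{diag}(1,-a_2',\dots,-a_p')$ and $a_i'=(a_i+\varepsilon)/(1-\varepsilon)$. Feasible values of $t$ are below $1$, so
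$$D(A)\ge1+\sum_{i\ge2}\frac{1-\varepsilon}{1+a_i}\ge d'.$$
The function $d\mapsto\sqrt d/(d-b)$ decreases for $d>b$. Lemma C.1 therefore gives, with the stated probability, a nonzero $g\in\mathcal K\cap\ker R$. For $\theta\in\operatorname{range}(R^\top)$, optimizing along the ray through $g$ yields
$$L(\theta)\ge\frac{g_1^2}{2\|g\|_{H'^{-1}}^2}\ge\frac{\varepsilon\mu}2\ge\varepsilon^2L(0).$$

Finally, on $\{L\le L(0)\}$ we have $|\nabla L|^2\le2\Lambda L/\varepsilon\le\mu^2/\varepsilon^3$. For $\varepsilon=1/2$ this gives $G^2\le8\mu^2$, and the floor is at least $\mu/4\ge G^2/(32\mu)$. ∎
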